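# Sharp Convergence Rates in the Fixed Domain Approach to Neumann Problems with Measurable Coefficients

Claude

*Autonomous unpublished manuscript*

**Summary.** We estimate the error in the control approach of Neittaanmäki and Tiba to Neumann problems, for symmetric, uniformly elliptic, coercive operators with bounded measurable coefficients in any dimension $d\ge2$. On a Lipschitz boundary, their regularized control problem approximates every trace in $H^{1/2+s}$, $0\le s\le 1/2$, with error $O(\varepsilon^{s/2})$ in $H^{1/2}$. In the fixed domain formulation, with the boundary condition penalized in a dual norm, the $H^1$ error is $O(\varepsilon^{1/8})$ on almost every superlevel set of an arbitrary Lipschitz function. It is $O(\varepsilon^{1/4})$ on almost every such set if these sets have uniformly bounded extension operators. The exponents do not depend on the ellipticity constant. Planar examples show that they are optimal and that exceptional levels exist.

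## 1 Introduction

Fixed domain methods replace an equation in an unknown set by an equation in a given larger set. For their role in shape optimization we refer to Pironneau [Pir84] and to Neittaanmäki, Sprekels and Tiba [NST06].

Let $D\subset\mathbb R^d$, $d\ge2$, be bounded and open, and let $f\in L^2(D)$. Our model problem is

$$\operatorname*{Min}_\Omega\int_\Omega j(x,z(x))\,dx, \tag{1}$$

where $\Omega\subset D$ is open and $z\in H^1(\Omega)$ solves the Neumann problem

$$b_\Omega(z,\varphi)=\int_\Omega f\varphi\,dx\qquad\forall\varphi\in H^1(\Omega). \tag{2}$$

For a measurable set $S$ we write

$$b_S(y,\varphi)=\int_S(a\nabla y\cdot\nabla\varphi+a_0y\varphi)\,dx,\qquad |y|_{1,S}^2=\int_S(|\nabla y|^2+y^2)\,dx,$$

and $|\cdot|_0$ is the $L^2$ norm. The coefficients are measurable, the matrix $a$ is symmetric and, for some $K\ge1$,

$$K^{-1}I\le a\le KI,\qquad K^{-1}\le a_0\le K\qquad\text{a.e. in }D. \tag{3}$$

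The geometry is described by a function $g$ with Lipschitz constant at most one:

$$\Omega_c=\{x\in D\mid g(x)>c\},\qquad c\in\mathbb R. \tag{4}$$

Every open subset of $D$ has this form. The normalization of the Lipschitz constant only relabels the levels. The convention $\operatorname{int}\{g\ge c\}$ gives the same set unless $c$ is a local minimum value of $g$, and there are at most countably many such values.

Neittaanmäki and Tiba [NT08] proposed to extend (2) to $D$ by means of a distributed control acting outside $\Omega$. Their Theorem 1 states that, in a smooth set, a regularized control problem approximates any prescribed $H^{1/2}$ trace. No rate is given. Their Proposition 1 and Theorem 2 treat the penalization of the conormal derivative in $L^2(\partial\Omega)$ and rely on $H^2$ regularity.

Later estimates also concern regular operators. Murea and Tiba [MT22] obtain an $H^1$ estimate of order $\varepsilon^{1/4}$ for a boundary penalization in the plane, for $-\Delta+1$ and uniformly nondegenerate level functions bounded in $C^2$. Langer, Löscher, Steinbach and Yang [LLSY25] give regularization estimates for boundary tracking, for $-\Delta+1$ and controls measured in the dual of $H^1$. The quantitative Runge theorems of Rüland and Salo [RS19] allow controls far from the target, but depend on unique continuation. Under (3) alone, the usual source of rates is the higher integrability theorem of Meyers [Mey63], whose gain tends to zero as $K\to\infty$. We know of no earlier rates independent of $K$ for either problem of [NT08].

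In Section 2 we prove a quantitative form of the controllability theorem of [NT08], valid in arbitrary open sets. Section 3 gives rates for the fixed domain formulation at almost every level of $g$, with an application to (1). Section 4 shows that the exponents are optimal, and Section 5 contains the conclusions. Unless stated otherwise, $C$ depends only on $K$.

## 2 A Quantitative Controllability Result

Let $\Omega_0\subset D$ be any open set, let $\Gamma\subset\partial\Omega_0$ be closed and nonempty, and put $\rho=\min\{1,\operatorname{dist}(\cdot,\Gamma)\}$. We measure traces by the Hilbertian seminorm

$$|v|_\Gamma=\inf\{|\tilde v|_{1,\Omega_0}\mid \tilde v\in H^1(\Omega_0),\ \tilde v=v\text{ in }\{\rho<r\}\text{ for some }r>0\}.$$

If $\Omega_0$ is Lipschitz and $\Gamma$ is a union of components of $\partial\Omega_0$, this is an equivalent norm of $v|_\Gamma$ in $H^{1/2}(\Gamma)$. Given $W\in H^1(\Omega_0)$, the control problem of [NT08] reads

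$$\operatorname*{Min}_{u\in L^2(\Omega_0)}\Big\{\frac12|y-W|_\Gamma^2+\frac\varepsilon2|u|_0^2\Big\}, \tag{5}$$

$$b_{\Omega_0}(y,\varphi)=\int_{\Omega_0}u\varphi\,dx\qquad\forall\varphi\in H^1(\Omega_0). \tag{6}$$

The cost is continuous, coercive and strictly convex, so there is a unique optimal pair $[u_\varepsilon,y_\varepsilon]$. Throughout the paper,

$$0<\varepsilon\le1,\qquad h=\varepsilon^{1/2},\qquad \omega_h=\frac{h^2}{(h+\rho)^2}.$$

**Theorem 1.** *Under (3), we have*

$$|y_\varepsilon-W|_\Gamma^2+\varepsilon|u_\varepsilon|_0^2\le C\int_{\Omega_0}\omega_h\,(|\nabla W|^2+W^2)\,dx, \tag{7}$$

*and the right-hand side tends to zero with $\varepsilon$. If $\Omega_0$ is Lipschitz, $\Gamma$ is a union of components of $\partial\Omega_0$ and $w=W|_\Gamma\in H^{1/2+s}(\Gamma)$ with $0\le s\le1/2$, then*

$$|y_\varepsilon-w|_{H^{1/2}(\Gamma)}+\varepsilon^{1/2}|u_\varepsilon|_0\le C(K,\Omega_0,s)\,\varepsilon^{s/2}\,|w|_{H^{1/2+s}(\Gamma)}. \tag{8}$$

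We construct the control as a feedback with gain proportional to $(h+\rho)^{-2}$. The estimate is of Agmon type [Agm82]; see Davies [Dav00] for related boundary weights. The large gain absorbs the derivative of the weight, and this is why $K$ does not enter the exponent.

**Lemma 1.** *Let $G\subset D$ be open, let $\rho:G\to[0,1]$ be any function with Lipschitz constant at most one, and put $\eta=\min\{1,(2-\rho/h)_+\}$. For each $W\in H^1(G)$ there are $v\in H^1(G)$ and $u\in L^2(G)$ such that $b_G(W+v,\varphi)=\int_Gu\varphi\,dx$ for all $\varphi\in H^1(G)$, and*

$$|\eta v|_{1,G}^2+h^2|u|_0^2\le C\int_G\omega_h\,(|\nabla W|^2+W^2)\,dx. \tag{9}$$

*Proof.* Put $\rho_h=h+\rho\in[h,2]$. By the Lax–Milgram lemma, there is $v\in H^1(G)$ with

$$\int_G\big[a\nabla(W+v)\cdot\nabla\varphi+6K^3\rho_h^{-2}v\varphi\big]dx=0\qquad\forall\varphi\in H^1(G). \tag{10}$$

The required equation holds with $u=a_0(W+v)-6K^3\rho_h^{-2}v$. Denote

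$$X=|\rho_h^{-1}\nabla v|_0,\qquad Z=|\rho_h^{-2}v|_0,\qquad B=|\rho_h^{-1}\nabla W|_0.$$

We take $\varphi=\rho_h^{-2}v$ in (10). Since $\nabla\varphi=\rho_h^{-2}\nabla v-2\rho_h^{-3}v\nabla\rho$, Young's inequality gives

$$K^{-1}X^2+6K^3Z^2\le KBX+2K(X+B)Z\le\frac{X^2}{2K}+5K^3Z^2+2K^3B^2.$$

Hence $X+Z\le CB$. As $|v|_0\le4Z$, we get $|u|_0\le C(B+|W|_0)$.

The function $\eta$ vanishes where $\rho_h\ge3h$, and $|\nabla\eta|\le1/h$. Therefore

$$|\eta v|_{1,G}\le 3hX+9hZ+9h^2Z\le ChB.$$

Finally, $h^2B^2=\int_G\omega_h|\nabla W|^2dx$ and $h^2\le4\omega_h$. This proves (9). ∎

*Proof of Theorem 1.* We apply Lemma 1 in $\Omega_0$. The pair $[u,W+v]$ satisfies (6). Since $\eta=1$ in $\{\rho<h\}$, we have $|v|_\Gamma\le|\eta v|_{1,\Omega_0}$, and (7) follows by optimality. Its right-hand side tends to zero by dominated convergence.

Next, let $F\ge0$ and $0\le\beta\le1$. Splitting into $\{\rho<h\}$ and the layers $\{2^kh\le\rho<2^{k+1}h\}$, on which $\omega_h\le4^{-k}$, we see that

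$$\int_{\{\rho<r\}}F\,dx\le Nr^\beta\quad\forall r>0\qquad\Longrightarrow\qquad\int\omega_hF\,dx\le5Nh^\beta. \tag{11}$$

The problem (5), (6) depends on $W$ only through its trace $w$, so we may choose the extension. In a half-space, the Poisson extension $P$ of $w$ satisfies

$$\int_0^r\!\!\int|\nabla P|^2dx'dt=\int|\xi|\,(1-e^{-2r|\xi|})\,|\hat w|^2d\xi\le(2r)^{2s}|w|^2_{H^{1/2+s}},\qquad \int_0^r\!\!\int P^2dx'dt\le r|w|_0^2.$$

Using Lipschitz charts, a partition of unity and cut-off functions, we obtain an extension $W$ with

$$|W|_{1,\{\rho<r\}}^2\le C(\Omega_0,s)\,r^{2s}\,|w|^2_{H^{1/2+s}(\Gamma)}\qquad\forall r>0.$$

Now (8) follows from (7) and (11) with $\beta=2s$. ∎

*Remark 1.* Estimate (7) also applies to fractal boundaries. If $W$ is Lipschitz and $\operatorname{meas}\{\rho<r\}=O(r^\beta)$ with $0<\beta\le1$, then $|y_\varepsilon-W|_\Gamma=O(\varepsilon^{\beta/4})$. The symmetry of $a$ was not used in this section.

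## 3 The Fixed Domain Formulation and Its Error

Denote by $z_c$ the solution of (2) in $\Omega_c$ and by $\chi$ the characteristic function of $\Omega_c$. We keep the state equation of [NT08]. The $L^2(\partial\Omega_c)$ norm of the conormal derivative has no meaning in our generality, so we replace it by a dual norm, which is computed by one more equation in $D$. Put

$$(q,\varphi)_\varepsilon=\int_D\big(\chi+\varepsilon(1-\chi)\big)(\nabla q\cdot\nabla\varphi+q\varphi)\,dx,\qquad |q|_\varepsilon^2=(q,q)_\varepsilon.$$

The penalized problem is

$$\operatorname*{Min}_{u\in L^2(D)}\Big\{\frac12|u|_0^2+\frac1{2\varepsilon}|q|_\varepsilon^2\Big\}, \tag{12}$$

where $y=y^u$ and $q=q^u$ in $H^1(D)$ satisfy, for all $\varphi\in H^1(D)$,

$$b_D(y,\varphi)=\int_D\big(f+(1-\chi)u\big)\varphi\,dx, \tag{13}$$

$$(q,\varphi)_\varepsilon=\int_D\chi\,(a\nabla y\cdot\nabla\varphi+a_0y\varphi-f\varphi)\,dx. \tag{14}$$

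The geometry enters only through $\chi$. By (2), the right-hand side of (14) equals $b_{\Omega_c}(y-z_c,\varphi)$, and consequently

$$|q^u|_\varepsilon\le K|y^u-z_c|_{1,\Omega_c}. \tag{15}$$

Again there is a unique optimal control $u_\varepsilon$, with states $y_\varepsilon,q_\varepsilon$. We want to estimate

$$\mathcal E_c(\varepsilon)=|y_\varepsilon-z_c|_{1,\Omega_c}^2+\varepsilon|u_\varepsilon|_0^2.$$

**Proposition 1.** *The gradient of the cost (12) at $u$ is $u+(1-\chi)p$, where $p\in H^1(D)$ solves*

$$b_D(\varphi,p)=\varepsilon^{-1}b_{\Omega_c}(\varphi,q^u)\qquad\forall\varphi\in H^1(D). \tag{16}$$

*Moreover, for every $c$ and every $u\in L^2(D)$,*

$$\mathcal E_c(\varepsilon)\le C\big(|y^u-z_c|_{1,\Omega_c}^2+\varepsilon|u|_0^2\big). \tag{17}$$

*Proof.* Let $\dot y,\dot q$ be the variations produced by $\dot u$. Then

$$\varepsilon^{-1}(\dot q,q^u)_\varepsilon=\varepsilon^{-1}b_{\Omega_c}(\dot y,q^u)=b_D(\dot y,p)=\int_D(1-\chi)p\,\dot u\,dx,$$

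which gives the gradient.

Denote the bracket in (17) by $R^2$. By (15) and optimality,

$$|q_\varepsilon|_\varepsilon+|q^u|_\varepsilon+h|u_\varepsilon|_0+h|u|_0\le CR.$$

For $e=y_\varepsilon-y^u$, equation (13) yields $h|e|_{1,D}\le Kh|u_\varepsilon-u|_0\le CR$. Thus $|e|_\varepsilon\le|e|_{1,\Omega_c}+CR$, and (14) gives

$$K^{-1}|e|_{1,\Omega_c}^2\le b_{\Omega_c}(e,e)=(q_\varepsilon-q^u,e)_\varepsilon\le CR\,(|e|_{1,\Omega_c}+R).$$

Hence $|e|_{1,\Omega_c}\le CR$, and (17) follows. ∎

It is therefore enough to exhibit one good control. In the rest of this section, $\omega_h$ is defined with $\rho=\min\{1,(c-g)_+\}$.

**Lemma 2.** *For every $c$ and every $W\in H^1(D)$,*

$$\mathcal E_c(\varepsilon)\le C\Big(|W-z_c|_{1,\Omega_c}^2+\int_{D\setminus\Omega_c}\omega_h(|\nabla W|^2+W^2)\,dx+\varepsilon|f|_0^2\Big). \tag{18}$$

*Proof.* Let $G=\{g<c\}$ and $S=\{g=c\}$, and take $v,u,\eta$ from Lemma 1 in $G$. The function $(1-\eta)v$ vanishes where $g>c-h$, so its extension by zero belongs to $H^1(D)$. Put $Y=W+(1-\eta)v$.

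Define $\tilde u=u-f$ in $G$, $\tilde u=-f$ in $S$ and $\tilde u=0$ in $\Omega_c$. For $\varphi\in H^1(D)$,

$$b_D(y^{\tilde u},\varphi)=\int_{\Omega_c}f\varphi\,dx+\int_Gu\varphi\,dx=b_{\Omega_c}(z_c,\varphi)+b_G(W+v,\varphi).$$

Subtracting $b_D(Y,\varphi)$, we obtain

$$b_D(y^{\tilde u}-Y,\varphi)=b_{\Omega_c}(z_c-W,\varphi)-b_S(W,\varphi)+b_G(\eta v,\varphi).$$

The choice $\varphi=y^{\tilde u}-Y$ shows that

$$|y^{\tilde u}-Y|_{1,D}\le C\big(|z_c-W|_{1,\Omega_c}+|W|_{1,S}+|\eta v|_{1,G}\big).$$

Since $Y=W$ in $\Omega_c$ and $\omega_h=1$ in $S$, the estimates (9) and (17) give (18). ∎

We shall build $W$ from the Neumann solutions in slightly larger sets. Put

$$\ell(v)=a\nabla v\cdot\nabla v+a_0(v-f/a_0)^2,\qquad m(c)=\int_{\Omega_c}\ell(z_c)\,dx,\qquad M(c)=m(c)+\int_{\Omega_c}\frac{f^2}{a_0}\,dx.$$

**Lemma 3.** *The functions $m$ and $M$ are nonincreasing, $0\le M\le2K|f|_0^2$ and, for $t<c$,*

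$$|z_t-z_c|_{1,\Omega_c}^2+|z_t|_{1,\Omega_t\setminus\Omega_c}^2\le2K\big(M(t)-M(c)\big). \tag{19}$$

*Proof.* By (2) and the symmetry of $a$,

$$\int_{\Omega_c}\ell(v)\,dx=m(c)+b_{\Omega_c}(v-z_c,v-z_c)\qquad\forall v\in H^1(\Omega_c).$$

The choice $v=0$ gives the upper bound for $M$. The choice $v=z_t$ gives

$$m(t)-m(c)=b_{\Omega_c}(z_t-z_c,z_t-z_c)+\int_{\Omega_t\setminus\Omega_c}\ell(z_t)\,dx.$$

It remains to use $a_0z_t^2\le2a_0(z_t-f/a_0)^2+2f^2/a_0$. ∎

The monotonicity of the Neumann energy is classical. Its use at almost every value of a parameter follows the idea of Struwe's monotonicity trick [Str88]. For $0<\beta\le1$, let

$$N_\beta(c)=\sup_{r>0}\,r^{-\beta}\big(M(c-r)-M(c)\big).$$

**Theorem 2.** *Assume (3) and (4).*

*(i) For every $c$,*

$$\mathcal E_c(\varepsilon)\le C\big(M(c-\varepsilon^{1/4})-M(c)+\varepsilon|f|_0^2\big). \tag{20}$$

*In particular, $\mathcal E_c(\varepsilon)\to0$ for all but countably many $c$.*

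*(ii) $N_\beta$ is finite outside a set of zero $\beta$-dimensional Hausdorff measure, $\operatorname{meas}\{N_1>\lambda\}\le C|f|_0^2/\lambda$ for $\lambda>0$, and*

$$\mathcal E_c(\varepsilon)\le C\big(N_\beta(c)+|f|_0^2\big)\,\varepsilon^{\beta/4}. \tag{21}$$

*Thus $|y_\varepsilon-z_c|_{1,\Omega_c}=O(\varepsilon^{1/8})$ for almost every $c$.*

*(iii) Suppose that, for all $t$ in an open interval $T$, there are extension operators $H^1(\Omega_t)\to H^1(D)$ of norm at most $\Lambda$. Then, for $c\in T$,*

$$\mathcal E_c(\varepsilon)\le C'\big(N_\beta(c)+|f|_0^2\big)\,\varepsilon^{\beta/2}, \tag{22}$$

*where $C'$ depends only on $K,\Lambda,\beta$ and $c-\inf T$. Thus $|y_\varepsilon-z_c|_{1,\Omega_c}=O(\varepsilon^{1/4})$ for almost every $c\in T$.*

*Proof.* (i) Put $r=\varepsilon^{1/4}$. Let $\zeta$ be the continuous, piecewise affine function of $g$ that equals $1$ for $g\ge c-r/4$, equals $0$ for $g\le c-r/2$ and is affine in between. Then $W=\zeta z_{c-r}$, extended by zero, belongs to $H^1(D)$.

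Where $\nabla\zeta\ne0$ we have $\rho\ge r/4$, so that

$$\omega_h|\nabla\zeta|^2\le(4h/r)^2(4/r)^2=256.$$

The first two terms in (18) are therefore bounded by

$$C\big(|z_{c-r}-z_c|_{1,\Omega_c}^2+|z_{c-r}|_{1,\Omega_{c-r}\setminus\Omega_c}^2\big),$$

and (19) gives (20). The monotone function $M$ has at most countably many discontinuities.

(ii) Estimate (21) follows from (20). Let $\mu$ be the Stieltjes measure of $-M$, whose mass is at most $2K|f|_0^2$. Each point $c$ with $N_\beta(c)>\lambda$ is the center of a closed interval of some radius $r$ and of $\mu$-measure greater than $\lambda r^\beta$. These radii are bounded. By the Vitali covering lemma, $\{N_\beta>\lambda\}$ is covered by intervals $I_i$ with $\sum|I_i|^\beta\le10\mu(\mathbb R)/\lambda$. This proves the two assertions about $N_\beta$.

(iii) We may assume that $N=N_\beta(c)<\infty$. Put $r_0=\min\{1,(c-\inf T)/2\}$, $r_k=2^{-k}r_0$ and $c_k=c-r_k$. Let $E_k$ be the extension operator of $\Omega_{c_k}$. These sets decrease with $k$, and we define

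$$W_0=E_0z_{c_0},\qquad W_{k+1}=W_k+E_{k+1}\big(z_{c_{k+1}}-z_{c_k}|_{\Omega_{c_{k+1}}}\big).$$

By induction, $W_k=z_{c_k}$ in $\Omega_{c_k}$. By (19), $|W_{k+1}-W_k|_{1,D}^2\le2K\Lambda^2Nr_k^\beta$. Hence $W_k$ converges in $H^1(D)$ to some $W$, with

$$|W-W_k|_{1,D}^2\le C'Nr_k^\beta,\qquad|W|_{1,D}^2\le C'(N+|f|_0^2).$$

Applying (19) once more, we find that $W=z_c$ in $\Omega_c$ and $|W|^2_{1,\Omega_{c_k}\setminus\Omega_c}\le C'Nr_k^\beta$. Consequently,

$$|W|_{1,\{\rho<r\}\setminus\Omega_c}^2\le C'(N+|f|_0^2)\,r^\beta\qquad\forall r>0.$$

Now (11) and (18) give (22). ∎

*Remark 2.* The hypothesis in (iii) holds under the uniform cone property, see Chenais [Che75]. No regularity of $\partial\Omega_c$ is needed in (i) and (ii).

*Remark 3.* Suppose that some control satisfies $y^u=z_c$ in $\Omega_c$, as happens for the smooth data of [NT08]. Let $\hat u$ be the one of least norm. Then $\mathcal E_c(\varepsilon)\le C\varepsilon|\hat u|_0^2$ by (17), and $|u_\varepsilon|_0\le|\hat u|_0$ by optimality. Every weak limit point of $u_\varepsilon$ is thus equal to $\hat u$, and $u_\varepsilon\to\hat u$ strongly. This is the analogue of Proposition 1 in [NT08]. In the examples (ii)–(iv) of Section 4, no such control exists.

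We return to the problem (1). Let $j$ be a Carathéodory function with $j(\cdot,0)\in L^1(D)$ and

$$|j(x,y)-j(x,y')|\le\big(\gamma(x)+\kappa|y|+\kappa|y'|\big)|y-y'|,\qquad\gamma\in L^2(D),\ \kappa\ge0.$$

Denote by $J(g)$ the cost (1) of $\{g>0\}$, and by $J_\varepsilon(g)$ the same integral with $z$ replaced by the state $y_\varepsilon$ of (12)–(14) for $c=0$.

Let $\mathcal C$ be a nonempty family of functions with Lipschitz constant at most one. We assume that $g\in\mathcal C$ implies $g-c\in\mathcal C$ for all sufficiently small $c>0$. For instance, $\mathcal C$ may describe all open subsets of $D$, or all those containing a given compact set. Choose integers $n=n(\varepsilon)\to\infty$ with $n\varepsilon^{1/4}\to0$, and put

$$\bar J_\varepsilon(g)=\frac1n\sum_{i=1}^nJ_\varepsilon(g-i\varepsilon^{1/4}),\qquad\mathcal C_\varepsilon=\{g\mid g-i\varepsilon^{1/4}\in\mathcal C,\ 1\le i\le n\}.$$

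**Corollary 1.** *For every $g$ with Lipschitz constant at most one,*

$$\frac1n\sum_{i=1}^n\big|J_\varepsilon(g-i\varepsilon^{1/4})-J(g-i\varepsilon^{1/4})\big|\le C(K,f,j)\,(n^{-1}+\varepsilon)^{1/2}. \tag{23}$$

*Moreover, $\inf_{\mathcal C_\varepsilon}\bar J_\varepsilon\to\inf_{\mathcal C}J$ as $\varepsilon\to0$.*

*Proof.* The quantities $|z_c|_0$ and $\mathcal E_c(\varepsilon)$ are bounded in terms of $K$ and $f$. Hence $|J_\varepsilon(g-c)-J(g-c)|\le C(K,f,j)\,\mathcal E_c(\varepsilon)^{1/2}$. At the levels $c=i\varepsilon^{1/4}$, the differences in (20) form a telescoping sum. The Cauchy–Schwarz inequality then gives (23), and therefore $\liminf\inf_{\mathcal C_\varepsilon}\bar J_\varepsilon\ge\inf_{\mathcal C}J$.

Each $g\in\mathcal C$ belongs to $\mathcal C_\varepsilon$ for small $\varepsilon$. By (23), the opposite inequality for the upper limit follows if $J(g-c)\to J(g)$ as $c\downarrow0$.

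On a subsequence, $z_c$ converges weakly in every $H^1(\Omega_t)$, $t>0$, to some $z$. Lower semicontinuity gives $\int_{\Omega_t}\ell(z)\,dx\le m(0+)$. Thus $z\in H^1(\{g>0\})$ and $m(0)\le m(0+)$, so $m$ and $M$ are right-continuous at $0$. By (19), $|z_0-z_c|_{1,\Omega_c}\to0$, and $J(g-c)\to J(g)$ follows. ∎

## 4 Optimality of the Exponents

We say that *the rate $\alpha$ holds* if the error is $O(\varepsilon^\alpha)$. The error is $|y_\varepsilon-w|_{H^{1/2}(\Gamma)}$ in problem (5), (6), and $|y_\varepsilon-z_c|_{1,\Omega_c}$ in problem (12)–(14). In this section $d=2$, $a_0=1$, the level functions are not normalized, and constants may depend on all the data.

**Theorem 3.** *(i) Consider (5), (6) with $\Omega_0=\{1<|x|<2\}$ and $\Gamma=\{|x|=1\}$. If $a=I$ and $0\le s\le1/2$, there is $w\in H^{1/2+s}(\Gamma)$ for which no rate $\alpha>s/2$ holds. There are also continuous matrices $a$, arbitrarily close to $I$, for which no rate $\alpha>1/4$ holds for any nonconstant $w\in C^2(\Gamma)$.*

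*The remaining assertions concern (12)–(14), with $D$ a square.*

*(ii) For $a=I$, there are a Lipschitz $g$ and a bounded $f$ such that no rate $\alpha>1/8$ holds at any level $c\in(0,1)$.*

*(iii) For $a=I$, there are $g\in C^1(\bar D)$, satisfying the hypothesis of Theorem 2(iii) with $T=(-1,1)$, and a smooth $f$ such that no rate $\alpha>1/4$ holds at any level $c\in T$.*

*(iv) For $g=x_2$ and each $K>1$, there are a matrix $a$ satisfying (3) and a bounded $f$ such that no rate $\alpha>1/(2K)$ holds at the level $c=0$.*

We use the even $C^1$ function

$$\psi(t)=\sum_{l\ge1}l^{-2}2^{-l}\cos(2^lt),\qquad|\psi|\le1,\quad|\psi'|<2.$$

The next lemma and its use in (iii) adapt an argument of Filonov and Costabel, see [Cos19]. The example in (iv) is based on that of Meyers [Mey63].

**Lemma 4.** *If $\tau$ and $\psi'\tau$ belong to $H^\sigma(-\pi,\pi)$ for some $\sigma>0$, then $\tau=0$.*

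*Proof.* Let $\zeta\in C_c^\infty(-\pi,\pi)$ and let $\gamma_n$ be the Fourier coefficients of $\zeta\tau$. They are $O(|n|^{-\sigma})$, and so are those of $\zeta\tau\psi'$. The coefficient of index $2^l$ of the latter function is

$$\frac i2\sum_{k\ge1}k^{-2}(\gamma_{2^l-2^k}-\gamma_{2^l+2^k})=\frac i2\,l^{-2}\gamma_0+O(2^{-l\sigma}).$$

Letting $l\to\infty$ gives $\gamma_0=0$. Thus $\int\zeta\tau\,dt=0$ for every $\zeta$. ∎

*Proof of Theorem 3.* Suppose that a rate $\alpha>0$ holds. We may assume that $\alpha<1/2$. Let $[u_k,y_k]$ be the optimal pair for $\varepsilon=4^{-k}$, and let $\delta_k$ be its error.

We use $u_k$ as a competitor for $\varepsilon=4^{-k-1}$, together with (15) in the case of (12). This gives $|u_{k+1}|_0^2\le|u_k|_0^2+C4^k\delta_k^2$. After summation,

$$\delta_k\le C4^{-k\alpha},\qquad|u_k|_0\le C4^{k(1/2-\alpha)}. \tag{24}$$

The interpolation inequality, applied to $v_{k+1}-v_k$, also shows that

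$$|v_k-v|_{H^t}\le C4^{-k\alpha},\quad|v_k|_{H^{t+1}}\le C4^{k(1/2-\alpha)}\quad\Longrightarrow\quad v_k\to v\ \text{ in }H^{t+\sigma},\quad 0\le\sigma<2\alpha. \tag{25}$$

We shall use the $H^2$ estimate for the Neumann Laplacian in an annulus and in a rectangle.

(i) If $a=I$, then $|y_k|_{H^{3/2}(\Gamma)}\le C|u_k|_0$. By (24) and (25), $w\in H^{1/2+\sigma}(\Gamma)$ for all $\sigma<2\alpha$. It suffices to choose $w\in H^{1/2+s}(\Gamma)$ lying in no Sobolev space of higher order.

Now let $\phi(\theta)=\theta+\nu\psi(\theta)$ with $0<\nu<1/2$. In polar coordinates, $\Phi(r,\theta)=(r,\phi(\theta))$ is a $C^1$ diffeomorphism of $\bar\Omega_0$. Define $a$ by

$$a\circ\Phi=D\Phi\,D\Phi^T/\det D\Phi.$$

This matrix is continuous and tends uniformly to $I$ as $\nu\to0$.

The function $y_k\circ\Phi$ solves the Neumann problem for $-\Delta$ with right-hand side $\det D\Phi\,\big((u_k-y_k)\circ\Phi\big)$. Its $H^2$ norm is therefore at most $C|u_k|_0$. If $\alpha>1/4$, then (25) gives $w\circ\phi\in H^{1+\sigma}$ for some $\sigma\in(0,1)$. But $(w\circ\phi)'=\tau+\nu\psi'\tau$, where $\tau=w'\circ\phi\in C^1$. By Lemma 4, $\tau=0$ and $w$ is constant.

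(ii) Let $D=(0,1)^2$. For $k\ge1$, divide the strip $(2^{-k},2^{1-k})\times(0,1)$ into squares of side $l_k=2^{-k^2}$. Let $\Sigma$ be the union of the boundaries of all these squares and put

$$g(x)=x_2+9\operatorname{dist}(x,\Sigma).$$

In each strip, let $f$ take the values $1$ and $-1$ alternately on the columns of squares.

Fix $c\in(0,1)$ and take $k\ge2$ so large that $l=l_k<c$. In the $k$-th strip, consider the row of squares whose upper edge has height in $(c-l,c]$. On the boundary of such a square $Q$ we have $g\le c$. Hence $\Omega_c\cap Q$ is a union of components of $\Omega_c$, and $z_c=f$ there. On the concentric square $Q'$ of side $l/2$, we have $g>c-7l/4+9l/4>c$.

Let $S$ be the union of the squares $Q'$ of this row, except the first and the last. Then $\operatorname{meas}S\ge2^{-k}l/8$. On $S$, the second difference

$$z_c(x+le_1)-2z_c(x)+z_c(x-le_1)$$

has absolute value $4$. The same difference of a function $y\in H^2(D)$ has $L^2(S)$ norm at most $l^2|y|_{H^2(D)}$. Consequently, for every control $u$,

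$$4(\operatorname{meas}S)^{1/2}\le4|y^u-z_c|_{L^2(\Omega_c)}+Cl^2(1+|u|_0).$$

We apply (24) with $\varepsilon=l^4=4^{-2k^2}$ and obtain $l^{1/2+1/(2k)}\le Cl^{4\alpha}$. Letting $k\to\infty$ gives $\alpha\le1/8$.

(iii) Let $D=(-\pi,\pi)^2$, $g=x_2-\psi(x_1)$ and $f=x_1$. For $|c|<1$, vertical reflection in the graph $\Gamma_c=\{g=c\}$, followed by a cut-off, gives uniformly bounded extension operators.

Suppose that $\alpha>1/4$. Since $|y_k|_{H^2(D)}\le C(1+|u_k|_0)$, (25) shows that $y_k\to z_c$ in $H^{3/2+\sigma}(\Omega_c)$ for some $\sigma\in(0,1/2)$. The traces of $\nabla y_k$ on $\Gamma_c$, viewed as functions of $x_1$, converge in $H^\sigma(-\pi,\pi)$ to some $(\tau_1,\tau_2)$.

Green's formula gives, for smooth $\varphi$,

$$\int_{\Gamma_c}\frac{\partial y_k}{\partial n}\,\varphi\,ds=b_{\Omega_c}(y_k-z_c,\varphi)\to0.$$

Thus $\tau_2=\psi'\tau_1$, and Lemma 4 yields $\tau_1=\tau_2=0$. It follows that $z_c$ is constant on $\Gamma_c$. By symmetry, $z_c$ is odd in $x_1$, so the constant is zero.

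The function $v=\sin(x_1/2)\cosh\big(\sqrt5\,(x_2-\pi)/2\big)$ satisfies $-\Delta v+v=0$. Its normal derivative vanishes on the three straight sides of $\Omega_c$. Therefore

$$\int_{\Omega_c}x_1v\,dx=b_{\Omega_c}(z_c,v)=\int_{\Gamma_c}z_c\frac{\partial v}{\partial n}\,ds=0.$$

This is impossible, because $x_1v>0$ almost everywhere.

(iv) Let $D=(-1,1)^2$, and let $\Omega$ and $G$ be its upper and lower halves. In polar coordinates, take $a=Ke_r\otimes e_r+K^{-1}e_\theta\otimes e_\theta$ in $\Omega$, and $a=I$ in $G$. Put

$$z=\zeta(r)\,r^{1/K}\cos\theta,$$

where $\zeta$ is smooth, equal to $1$ near $0$ and equal to $0$ for $r\ge1/2$. In $\Omega$, the function $\operatorname{div}(a\nabla z)$ is bounded and vanishes near the origin. The conormal derivative of $z$ is zero, and its flux through a small semicircle of radius $r$ is $O(r^{1/K})$ in absolute value. Thus $z$ solves (2) for $f=z-\operatorname{div}(a\nabla z)$ in $\Omega$. We set $f=0$ in $G$.

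Let $v_k\in H^2(G)$ be the Neumann solution in $G$ with right-hand side $u_k$. For $\varphi\in H^1(G)$, extended evenly to $D$, equations (13) and (2) give

$$b_G(y_k-v_k,\varphi)=-b_\Omega(y_k-z,\varphi).$$

Hence $|y_k-v_k|_{1,G}\le C\delta_k$. On the segment $\{x_2=0\}$ we obtain $|v_k-z|_{H^{1/2}}\le C\delta_k$ and $|v_k|_{H^{3/2}}\le C|u_k|_0$. By (25), the trace of $z$ belongs to $H^{1/2+\sigma}$ for all $\sigma<2\alpha$. Near the origin this trace is $\operatorname{sgn}(x_1)|x_1|^{1/K}$, which does not belong to $H^{1/2+1/K}$. Therefore $2\alpha\le1/K$. ∎

*Remark 4.* After (24), the proof uses no optimality property of $u_k$. The obstructions thus apply to every choice of controls satisfying these two bounds.

## 5 Conclusions

For symmetric measurable coefficients satisfying (3), the control approach to Neumann problems converges with exponents independent of the ellipticity constant. The optimal exponent is $1/4$ for $H^1$ traces on a Lipschitz boundary. In the fixed domain formulation it is $1/8$ at almost every level of a Lipschitz function, and $1/4$ at almost every level under a uniform extension property.

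A prescribed level may be exceptional, as Theorem 3(iv) shows. Averaging the cost over nearby levels overcomes this difficulty and gives convergence of the optimal values in (1), even when all open subsets of $D$ are admissible. We have not obtained a rate for these optimal values. The rates of Section 3 use the symmetry of $a$ through Lemma 3, and we leave the nonsymmetric case open.

## References

[Agm82] S. Agmon. *Lectures on exponential decay of solutions of second-order elliptic equations.* Princeton University Press, Princeton, NJ, 1982.

[Che75] D. Chenais. On the existence of a solution in a domain identification problem. *J. Math. Anal. Appl.*, 52:189–219, 1975.

[Cos19] M. Costabel. On the limit Sobolev regularity for Dirichlet and Neumann problems on Lipschitz domains. *Math. Nachr.*, 292:2165–2173, 2019.

[Dav00] E. B. Davies. Sharp boundary estimates for elliptic operators. *Math. Proc. Cambridge Philos. Soc.*, 129:165–178, 2000.

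[LLSY25] U. Langer, R. Löscher, O. Steinbach, and H. Yang. Numerical solution of elliptic distributed optimal control problems with boundary value tracking. arXiv:2510.27336, 2025.

[Mey63] N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa (3)*, 17:189–206, 1963.

[MT22] C. M. Murea and D. Tiba. Periodic Hamiltonian systems in shape optimization problems with Neumann boundary conditions. *J. Differential Equations*, 321:1–39, 2022. The estimate quoted is Proposition 3.2 of arXiv:2006.09098.

[NST06] P. Neittaanmäki, J. Sprekels, and D. Tiba. *Optimization of elliptic systems.* Springer, 2006.

[NT08] P. Neittaanmäki and D. Tiba. A fixed domain approach in shape optimization problems with Neumann boundary conditions. In *Partial differential equations: modeling and numerical simulation.* Springer, 2008.

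[Pir84] O. Pironneau. *Optimal shape design for elliptic systems.* Springer, 1984.

[RS19] A. Rüland and M. Salo. Quantitative Runge approximation and inverse problems. *Int. Math. Res. Not.*, 2019. arXiv:1708.06307.

[Str88] M. Struwe. The existence of surfaces of constant mean curvature with free boundaries. *Acta Math.*, 160:19–64, 1988.
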